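# The Cost of Smoothing: Non-convex Global Minimization for the q-TREX

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TREX is a method for sparse regression whose non-convex objective can be minimized globally by solving $2p$ convex problems. In practice, the $\ell_\infty$-norm in this objective is often replaced by a smooth $\ell_q$-norm, which gives the q-TREX. This paper asks whether efficient global minimization survives the smoothing. It does not: the q-TREX problem is NP-hard for every fixed even $q\ge4$, including the default $q=40$. We give a new global algorithm and a matching lower bound under the exponential time hypothesis. Together they show that inverse-polynomial accuracy takes time $\exp(\min\{p,\,qp^{2/q}\})$, up to logarithmic factors in the exponent. The difficulty is therefore not monotone in $q$. We also show that (i) any fixed accuracy is attainable in polynomial time, for every $q$ and every design, and (ii) for large $q$, the reduction to $2p$ convex problems survives when all correlations between features are below $3/5$, whereas any larger bound on the correlations leaves an NP-hard problem.

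## 1 Introduction

The lasso estimates a sparse regression vector from a design $X\in\mathbb R^{n\times p}$ and a response $Y\in\mathbb R^n$, but its tuning parameter has to be adapted to the noise. To avoid this calibration, Lederer and Müller (2015) introduced the TREX. It is the case $q=\infty$ of the problem

$$
f_q^*=\min_{\beta\in\mathbb R^p}f_q(\beta),\qquad f_q(\beta)=\frac{\|Y-X\beta\|_2^2}{\|X^\top(Y-X\beta)\|_q}+\phi\|\beta\|_1, \tag{1}
$$

with default constant $\phi=1/2$. For computation, they took $q=40$ and applied a local method to the resulting differentiable loss. We call (1) with finite $q$ the *q-TREX problem*.

Bien, Gaynanova, Lederer and Müller (2018) discovered that the unsmoothed problem can be solved globally. Their algorithm, the c-TREX, returns the best solution of $2p$ second-order cone programs (SOCPs). They used it as a benchmark for the smoothed heuristic, which was faster but missed the optimal value on strongly correlated designs. Combettes and Müller (2018) developed proximal solvers for the subproblems and allowed other powers in the numerator. Bien et al. (2019) proved prediction bounds for versions with general norms. To our knowledge, whether the smoothed problem can itself be solved globally has not been considered.

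One might expect smoothing to make the problem easier, or at least expect the difficulty to vanish as $q$ grows. Neither is true. The time needed for inverse-polynomial relative accuracy is as follows, where $\tilde\Theta$ hides powers of $\log p$ and the lower bounds assume the exponential time hypothesis.

| Exponent | Time |
|---|---|
| fixed even $q\ge4$ | $\exp(\tilde\Theta(p^{2/q}))$ |
| $q\asymp\log p$ | at most $\exp(O(\log^3p))$ |
| even $q\asymp p^{s}$, $0<s\le1$ | $\exp(\tilde\Theta(p^{s}))$ |
| $q=\infty$ | polynomial (Bien et al., 2018) |

The closest work outside the TREX literature concerns the $2\to q$ norm of a matrix with $p$ rows, which is a special case of (1) with $\phi=0$. Barak et al. (2012) solved a constant-gap promise version of that problem in time about $\exp(p^{2/q})$. For $q=4$, they also proved NP-hardness at inverse-polynomial accuracy and ruled out polynomial-time constant-factor approximation under the exponential time hypothesis. Brandão and Harrow (2015) obtained additive approximations by enumerating nets built from Maurey's sampling lemma, with a power of $1/\epsilon$ in the exponent.

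Our algorithm uses the same kind of net, but applies it repeatedly to a shrinking error, so that only $\log(1/\epsilon)$ appears in the exponent. Our lower bounds require separate constructions, because a fixed penalty $\phi>0$ changes the problem substantially: it admits a polynomial-time approximation scheme.

In Section 2, we present the global algorithm and the approximation scheme. In Section 3, we show that the exponent of the algorithm is essentially optimal. In Section 4, we locate the correlation at which the reduction to $2p$ convex problems breaks down. All proofs are in the Appendix.

## 2 Main Proposal

### 2.1 Reduction of the q-TREX Problem to a Family of Convex Problems

Throughout, $p\ge2$, $q\ge2$, and $\phi$ is fixed. Implied constants may depend on $\phi$. The ratio in (1) is $0$ if the residual vanishes, and $+\infty$ if only the denominator vanishes. With this convention the minimum is attained. An *$\epsilon$-solution* is a vector $\beta$ with $f_q(\beta)\le(1+\epsilon)f_q^*$.

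Multiplying $X$ by a scalar only rescales the problem, so we assume that its columns satisfy $\max_j\|x_j\|_2=1$. We write $r=Y-X\beta$ and

$$
R=p^{1/q},\qquad D=qp^{2/q},\qquad d=\min\{p,D\},\qquad q'=\frac q{q-1}.
$$

Note that $f_q\le f_\infty\le Rf_q$. Up to scaling, the convex subproblem of Bien et al. (2018) is

$$
P(v)=\min_\beta\left\{\frac{\|r\|_2^2}{v^\top r}+\phi\|\beta\|_1\ \text{ s.t. }\ v^\top r\ge0\right\}. \tag{2}
$$

Let $K=\{Xw:\|w\|_{q'}\le1\}$. Since $\|X^\top r\|_q=\max_{v\in K}v^\top r$, we have

$$
f_q^*=\min_{v\in K}P(v),
$$

and a solution of (2) with $v\in K$ has $f_q(\beta)\le P(v)$. For $q=\infty$, the set $K$ is the convex hull of the $2p$ points $\pm x_j$, and the c-TREX checks each of them. For finite $q$, it generally has a continuum of extreme points.

### 2.2 How to Find the Right Convex Problem

Suppose that we know the optimal $v^*=Xw^*$ up to Euclidean error $\delta$. We show that one lasso fit and one projection then determine $w^*$ up to $\ell_1$-error $O(\sqrt D\,\delta)$. The image of such an error under $X$ can be approximated within $\delta/2$ using only $O(D)$ columns. Guessing these columns halves the error, and the number of guesses does not depend on $\delta$.

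To state the algorithm, let $\mathcal U_k$ be the set of averages of $k$ signed canonical basis vectors of $\mathbb R^p$, with repetitions allowed. Put

$$
\kappa=2+\phi,\qquad \Lambda=3\kappa\sqrt D,\qquad k=\lceil4\Lambda^2\rceil .
$$

Let $\delta_0$ be the largest power of $1/2$ with $6\kappa^2\delta_0^2\le\epsilon$. Let $\mathcal T$ be a geometric grid with ratio $1+\delta_0/(4R)$ that covers $[\epsilon/(\kappa R)^2,\,R^2]$.

**Algorithm 1** (global minimization of the q-TREX problem).

1. Run the c-TREX and record its solution. Stop if $f_\infty^*=0$. Otherwise, rescale $Y$ so that $f_\infty^*=1$.
2. For each $(t,\hat h)\in\mathcal T^2$, start from the list $\{RXu:u\in\mathcal U_k\}$. For $\delta=1,\frac12,\dots,\delta_0$, process every $v$ in the current list as follows.
   - Compute a minimizer $\tilde\beta$ of $\|Y-tv-X\beta\|_2^2+\phi\hat h\|\beta\|_1$.
   - Compute the Euclidean projection $\tilde v$ of $v+(Y-X\tilde\beta)/t$ onto $K$.
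   - Solve the SOCP (2) at $\tilde v$ and record its solution, if its value is finite.
   - Put the points $\tilde v+\Lambda\delta Xu$, $u\in\mathcal U_k$, in the next list.
3. Return the recorded solution with the smallest value of $f_q$.

**Theorem 2.1.** *Let $\phi\ge0$ and $0<\epsilon\le1/2$. For every $X$, $Y$ and $2\le q<\infty$, Algorithm 1 returns an $\epsilon$-solution after solving $p^{O(D\log(1/\epsilon))}$ convex problems. If a plain grid search is used when $D>p$, then $p^{O(d\log(1/\epsilon))}$ convex problems suffice.*

Each convex problem needs to be solved only to an accuracy polynomial in $\epsilon/p$, which takes polynomial time.

If $\phi=0$ and $Y$ is a unit vector orthogonal to the columns of $X$, then $f_q^*=2/\|X^\top\|_{2\to q}$. Theorem 2.1 therefore also computes the $2\to q$ norm of any matrix with $p$ rows within a factor $1+\epsilon$, at the same cost.

### 2.3 Fixed Accuracy

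With a positive penalty, coarse approximation is much cheaper.

**Theorem 2.2.** *Let $\phi>0$ and $0<\epsilon\le1/2$. For every $X$, $Y$ and $q\ge2$, an $\epsilon$-solution can be found with one run of the c-TREX and $p^{O(1/\epsilon^2)}$ evaluations of $f_q$. The implied constant does not depend on $q$.*

## 3 Lower Bounds for the q-TREX

### 3.1 Background on the Exponential Time Hypothesis

The exponential time hypothesis (ETH) states that 3-SAT requires time exponential in the number of variables. It implies that, for some $\alpha_0>0$, the clique number of an $M$-vertex graph cannot be computed in time $O(e^{\alpha_0M})$ (Impagliazzo, Paturi and Zane, 2001).

To let $q$ grow with the dimension, we need a mild regularity condition.

**Definition 3.1.** A sequence $q=q(p)$ of even integers $q\ge4$ is *regular* if it is nondecreasing, bounded by a polynomial in $p$, computable in time polynomial in $p$, and satisfies $q(p+1)\le2q(p)$.

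A design is *standardized* if its columns have unit norm. Its *coherence* is then $\max_{j\ne l}|x_j^\top x_l|$.

### 3.2 Optimality of the Exponent

**Theorem 3.1.** *Fix a rational $\phi\in(0,1)$.*

*(a) For every even $q\ge4$ and every $\mu>0$, there is a constant $C$ such that finding a $p^{-C}$-solution is NP-hard, even for standardized designs with coherence at most $\mu$.*

*(b) Assume ETH. Let $q(p)$ be regular, with $d\ge\log^7p$ for all large $p$. There are $\alpha,C>0$ such that no algorithm finds a $p^{-C}$-solution in time*

$$
\exp\left(\alpha\,d/\log^5p\right)
$$

*times a polynomial in the input size.*

At this accuracy, Theorem 2.1 gives time $\exp(O(d\log^2p))$. The two exponents thus agree up to a power of $\log p$. In the excluded range $d<\log^7p$, Algorithm 1 runs in quasi-polynomial time.

The proof builds instances in which $\beta=0$ is a global minimizer and the curvature of the denominator exactly cancels that of the numerator in about $d$ directions. A small perturbation then encodes an arbitrary graph. For small $q$, the cancellation comes from many weakly correlated features. For large $q$, it comes from strongly correlated features that tie for the largest correlation with $Y$. These two mechanisms account for the two factors in $D=q\cdot p^{2/q}$.

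## 4 A Sharp Correlation Threshold

For fixed $q$, Theorem 3.1(a) shows that weak correlations do not help. Once $q$ exceeds a multiple of $\log p$, they do. The critical coherence is

$$
\mu_*=\frac{2-\phi}{2+\phi},
$$

which equals $3/5$ for the default $\phi=1/2$.

**Theorem 4.1.** *Fix a rational $\phi\in(0,1)$, and consider standardized designs with coherence at most $\mu$.*

*(a) Let $\mu<\mu_*$, put $\Delta=(2+\phi)(\mu_*-\mu)/2$, and suppose that $q\ge36\Delta^{-2}\log p$. For $j\le p$ and $s\in\{\pm1\}$, define the convex set*

$$
\mathcal C_{j,s}=\left\{\beta:\ \|r\|_2\le3\,sx_j^\top r,\quad |x_l^\top r|\le(1-\Delta/2)\,sx_j^\top r\ \text{ for all }l\ne j\right\}.
$$

*Then $f_q$ is convex on each of these $2p$ sets, and their union contains every global minimizer. An $\epsilon$-solution can be found in time polynomial in the input size and $\log(1/\epsilon)$.*

*(b) Let $\mu>\mu_*$. There is a constant $C$ such that finding a $p^{-C}$-solution is NP-hard on instances with $p\le q\le Cp$.*

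The c-TREX needs no condition on the correlations. The threshold is therefore created entirely by the smoothing.

## 5 Discussion

The tractability of the TREX rests on the $\ell_1$-ball having only $2p$ extreme points. Smoothing removes this structure, and we have shown that the resulting cost is governed by $qp^{2/q}$. This quantity is smallest at $q=2\log p$, where global minimization takes quasi-polynomial time.

Our lower bounds concern the worst case at high accuracy, and Theorem 2.2 shows that some restriction on the accuracy is necessary. For large $q$, the accuracy in question is finer than the gap between $f_q$ and $f_\infty$. The results therefore do not conflict with the good empirical performance of the heuristic. Theorem 4.1 agrees in direction with the role of correlation observed by Bien et al. (2018), but its constants do not cover their simulations. Algorithm 1 is likewise not intended as a practical solver.

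Three cases remain open: the boundary $\mu=\mu_*$, lower bounds for $q=2$ and for exponents that are not even integers, and whether polynomial time is possible for arbitrary designs when $q\asymp\log p$.

# APPENDIX

## A Proofs of Theorems 2.1 and 2.2

We use two standard facts.

**Maurey's lemma** (Pisier, 1981). If $\|z\|_1\le T$, there is a random $u\in\mathcal U_k$ with $\mathbb E[Tu]=z$ and $\mathbb E\|X(Tu-z)\|_2^2\le T^2/k$. It is the average of $k$ independent signed basis vectors with mean $z/T$.

**Uniform convexity and smoothness** (Ball, Carlen and Lieb, 1994). For $q\ge2$, the function $\frac12\|\cdot\|_{q'}^2$ is $1/(q-1)$-strongly convex with respect to $\|\cdot\|_{q'}$. The function $\frac12\|\cdot\|_q^2$ is $(q-1)$-smooth with respect to $\|\cdot\|_q$.

Let $\beta^*$ be a global minimizer of $f_q$, with residual $r^*$, and let $h^*=\|X^\top r^*\|_q$.

**Lemma A.1.** *From any $\beta$, one can compute $\beta'$ with $f_q(\beta')\le\kappa\|r\|_2+\phi\|\beta\|_1$. Consequently, $\|r^*\|_2\le\kappa h^*$.*

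*Proof.* Take a unit column $x_j$ and a sign $s$ with $sx_j^\top r\ge0$. Let $\beta'=\beta-s\|r\|_2e_j$. Its residual $r'$ satisfies $\|r'\|_2^2=2\|r\|_2\,sx_j^\top r'$, so its loss is at most $2\|r\|_2$. The penalty increases by at most $\phi\|r\|_2$. The second claim follows by taking $\beta=\beta^*$. ∎

Suppose now that $r^*\ne0$. Let $w^*$ be the gradient of $\|\cdot\|_q$ at $X^\top r^*$, and put $v^*=Xw^*$ and $t^*=\|r^*\|_2^2/(2h^*)$. Then

$$
\|w^*\|_{q'}=1,\qquad v^{*\top}r^*=h^*,\qquad \|v^*\|_2\le\|w^*\|_1\le R.
$$

**Lemma A.2.** *Suppose that $t/t^*$ and $\hat h/h^*$ lie in $[1,\,1+\delta_0/(4R)]$, that $\delta\ge\delta_0$, and that $\|v-v^*\|_2\le\delta$. Then the point $\tilde v$ in Algorithm 1 satisfies*

$$
(v^*-\tilde v)^\top r^*\le3\kappa^2\delta^2h^*, \tag{3}
$$

*and $\|\tilde v+\Lambda\delta Xu-v^*\|_2\le\delta/2$ for some $u\in\mathcal U_k$.*

*Proof.* The first-order condition for $\beta^*$ is

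$$
X^\top(r^*-t^*v^*)\in\tfrac12\phi h^*\,\partial\|\beta^*\|_1 .
$$

Hence $\beta^*$ solves the lasso problem with penalty $\phi\hat h\|\cdot\|_1$ and response

$$
X\beta^*+\frac{\hat h}{h^*}(r^*-t^*v^*)=Y-t^*v^*+\Big(\frac{\hat h}{h^*}-1\Big)(r^*-t^*v^*).
$$

The definition of $t^*$ gives $\|r^*-t^*v^*\|_2=t^*\|v^*\|_2\le tR$. The lasso fit is a nonexpansive function of the response. Therefore $\tilde r=Y-X\tilde\beta$ satisfies

$$
\|\tilde r-r^*\|_2\le\|tv-t^*v^*\|_2+t\delta_0/4\le\tfrac32t\delta<2t\delta. \tag{4}
$$

Thus $y=v+\tilde r/t$ is within $3\delta$ of $y^*=v^*+r^*/t$. Since $\tilde v$ is the projection of $y$ onto $K$, we have $(y-\tilde v)^\top(v^*-\tilde v)\le0$. Writing $r^*/t=(y^*-y)+(y-\tilde v)-(v^*-\tilde v)$ gives

$$
(v^*-\tilde v)^\top r^*/t\le3\delta\|v^*-\tilde v\|_2-\|v^*-\tilde v\|_2^2\le\tfrac94\delta^2<3\delta^2. \tag{5}
$$

By Lemma A.1, $t\le2t^*\le\kappa^2h^*$. This proves (3).

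Write $\tilde v=X\tilde w$ with $\|\tilde w\|_{q'}\le1$. The gradient of $\frac12\|\cdot\|_{q'}^2$ at $w^*$ is $X^\top r^*/h^*$. Strong convexity and (3) yield

$$
\|\tilde w-w^*\|_1^2\le R^2\|\tilde w-w^*\|_{q'}^2\le2D\,\frac{(v^*-\tilde v)^\top r^*}{h^*}\le\Lambda^2\delta^2 .
$$

Maurey's lemma, applied to $w^*-\tilde w$ with $T=\Lambda\delta$, gives the last claim. ∎

*Proof of Theorem 2.1.* After rescaling, $1/R\le f_q^*\le1$. If the loss at $\beta^*$ is at most $\epsilon f_q^*/R$, then $f_\infty(\beta^*)\le(1+\epsilon)f_q^*$. In that case, the c-TREX solution is already an $\epsilon$-solution.

Otherwise, $\epsilon/R^2\le2t^*\le1$. Moreover, $h^*=2t^*(h^*/\|r^*\|_2)^2$ and $1/\kappa\le h^*/\|r^*\|_2\le R$. Hence $t^*$ and $h^*$ lie in the interval covered by $\mathcal T$, and some pair $(t,\hat h)$ satisfies the assumption of Lemma A.2.

By Maurey's lemma, the initial list contains a point within $R/\sqrt k\le1$ of $v^*$. By induction, the list at level $\delta$ contains a point within $\delta$ of $v^*$. At level $\delta_0$, inequality (3) gives $\tilde v^\top r^*\ge(1-\epsilon/2)h^*$. Evaluating (2) at $\beta^*$ then shows that $P(\tilde v)\le(1+\epsilon)f_q^*$.

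The grid has size polynomial in $p/\epsilon$. There are $O(\log(1/\epsilon))$ levels, each multiplying the size of the list by at most $(2p)^k$. This gives the stated count. Inequalities (4) and (5) leave room for errors polynomial in $\epsilon/p$ in $\tilde r$ and $\tilde v$, so approximate convex solvers suffice.

If $D>p$, round the coordinates of $w^*$ toward zero to multiples of $\epsilon/(2p)$. The result $w$ has $Xw\in K$ and $(Xw)^\top r^*\ge(1-\epsilon/2)h^*$. It therefore suffices to run the c-TREX and to solve (2) at the $O(p/\epsilon)^p$ points of this form. ∎

*Proof of Theorem 2.2.* Take $k=\lceil\epsilon^{-2}\rceil$. Among the first $O(R/\epsilon)$ positive multiples of $\epsilon f_\infty^*/R$, there is a $T$ with

$$
\|\beta^*\|_1\le T\le\|\beta^*\|_1+\epsilon f_q^* .
$$

In particular, $T=O(f_q^*)$. Let $\beta=Tu$ be the random vector from Maurey's lemma with mean $\beta^*$. Then $\|\beta\|_1\le T$ and

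$$
\mathbb E\|r\|_2^2\le\|r^*\|_2^2+O(\epsilon f_q^*)^2,\qquad \mathbb E\|X^\top r\|_q\ge h^*,
$$

where the second inequality is Jensen's.

If $\|r^*\|_2\ge\epsilon f_q^*$, then $h^*\ge\epsilon f_q^*/\kappa$. Some realization has loss at most the ratio of the two expectations, and hence at most $\|r^*\|_2^2/h^*+O(\epsilon f_q^*)$. If $\|r^*\|_2<\epsilon f_q^*$, some realization has $\|r\|_2=O(\epsilon f_q^*)$, and we apply Lemma A.1 to it.

In both cases, we obtain a point with value $(1+O(\epsilon))f_q^*$. Enumerating $T$ and $u$, and adjusting $\epsilon$ by a constant factor, completes the proof. ∎

## B Flat Instances

In this section, $q\ge4$ is even and $\phi\in(0,1)$ is rational. The symbol $\mathrm{poly}$ denotes a positive quantity bounded by a fixed power of $pq$. Put

$$
G=X^\top X,\qquad c=X^\top Y,\qquad a=\|Y\|_2^2,\qquad h=h(\beta)=\|c-G\beta\|_q,
$$

and suppose that $\|c\|_q=1$, so that $f_q(0)=a$. Define

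$$
w=(c_j^{q-1})_j,\qquad b=Gw,\qquad\gamma=2c-ab,\qquad\Psi(\beta)=h-1+b^\top\beta .
$$

Convexity of $h$ gives $\Psi\ge0$. Expanding the square shows that

$$
f_q(\beta)-a=\phi\|\beta\|_1-\gamma^\top\beta-a\Psi(\beta)+\|r-hY\|_2^2/h. \tag{6}
$$

The loss therefore has gradient $-\gamma$ at zero, and its quadratic Taylor term is

$$
Q(\beta)=\|X\beta-(b^\top\beta)Y\|_2^2-\frac{a(q-1)}2\Big\{\sum_jc_j^{q-2}(G\beta)_j^2-(b^\top\beta)^2\Big\}. \tag{7}
$$

**Definition B.1.** Consider a family of standardized instances with $\|c\|_q=1$ in which the Gram matrix of $[Y\ X]$ has all eigenvalues between $1/\mathrm{poly}$ and $\mathrm{poly}$. Such an instance is *flat* on an index set $I$ if the following conditions hold.

- **(F1)** On $I$, the vectors $c$ and $b$ take constant values $c_I$ and $b_I$, with $|b_I|\ge1/\mathrm{poly}$, and $\gamma_j=\phi$. Off $I$, $|\gamma_j|\le\phi/2$.
- **(F2)** For some $\lambda$, we have $G_{II}=\lambda\,\mathrm{Id}+(1-\lambda)\mathbf 1\mathbf 1^\top$ and $a(q-1)c_I^{q-2}\lambda\in\{0,2\}$. For some $\chi$, we have $Q(\beta)=\chi(\mathbf 1^\top\beta)^2$ whenever $\beta$ is supported on $I$.
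- **(F3)** For all $\beta$, $f_q(\beta)\ge a+\min\{1,\|\beta\|_1^2\}/\mathrm{poly}$.

The next lemma follows the idea of Murty and Kabadi (1987) of hiding a hard quadratic problem at a degenerate point of an orthant. It uses the theorem of Motzkin and Straus (1965): for a graph with adjacency matrix $A$ and clique number $\omega$, the maximum of $u^\top Au$ over the probability simplex is $1-1/\omega$.

**Lemma B.1.** *Suppose we are given a graph on $m/2$ vertices and a flat instance with $|I|=m$ whose Gram entries can be efficiently approximated. In time $\mathrm{poly}$, one can construct a rational standardized instance whose optimal value, known to relative accuracy $1/\mathrm{poly}$, determines $\omega$. Its Gram entries differ from the given ones by at most $1/p$.*

*Proof.* The objective depends on the data only through the Gram matrix of $[Y\ X]$. On the set $\{f_q\le a+1\}$, we have $\|\beta\|_1\le\mathrm{poly}$ and $h\ge\|r\|_2^2/(a+1)\ge1/\mathrm{poly}$. Changing the Gram entries by a sufficiently small amount $\varepsilon\le 1/\mathrm{poly}$ therefore changes $f_q$ on this set by at most $\mathrm{poly}\cdot\varepsilon$. The same stability holds for all sufficiently close instances.

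Let

$$
A'=\begin{pmatrix}A&-A\\-A&A\end{pmatrix}.
$$

This matrix has zero diagonal and zero row sums. For $u=(u_1,u_2)$, we have $u^\top A'u=(u_1-u_2)^\top A(u_1-u_2)$. Hence the maximum of $u^\top A'u$ over the simplex is also $1-1/\omega$.

Take $\vartheta=(pq)^{-C}$ with $C$ large. Replace $G_{II}$ by $G_{II}+E$, where $E=\pm\vartheta A'$, and replace $a$ by $a'=a-2\vartheta^2/b_I$. The Gram matrix remains positive definite. The vectors $c$, $w$ and $b$ do not change, and $\gamma_j$ becomes $\phi+2\vartheta^2$ on $I$. Since $G_{II}E=\lambda E$, formula (7) shows that, for $\beta$ supported on $I$, the form $Q$ changes by

$$
\big(1-a(q-1)c_I^{q-2}\lambda\big)\beta^\top E\beta+O(\mathrm{poly}\cdot\vartheta^2\|\beta\|_1^2).
$$

By (F2), we can choose the sign of $E$ so that the first term equals $-\vartheta\beta^\top A'\beta$.

Let $\tilde f$ be the new objective. By stability and (F3), every minimizer of $\tilde f$ has $\|\beta\|_1^2\le\mathrm{poly}\cdot\vartheta$. On $\{\|\beta\|_1\le1/(2p)\}$, we have $h\ge1/2$, and the first three derivatives of the loss are bounded by $\mathrm{poly}$. At a minimizer, the gradient of the loss is therefore within $\phi/4$ of the original $-\gamma$ in every coordinate.

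The first-order conditions and (F1) now force $\beta=Su$, with $S\ge0$ and $u$ in the simplex on $I$. For such points, Taylor's theorem gives

$$
\tilde f(Su)-a'=-2\vartheta^2S+S^2\big\{\chi-\vartheta\,u^\top A'u+O(\mathrm{poly}\cdot(\vartheta^2+S))\big\}.
$$

We have $\chi\le\mathrm{poly}$ by (7) and $\chi\ge1/\mathrm{poly}$ by (F3). At a minimizer, the expression in braces is thus at least $\chi/2$, which implies $S\le4\vartheta^2/\chi$. Minimizing over this range yields

$$
\min\tilde f=a'-\frac{\vartheta^4}{\chi-\vartheta(1-1/\omega)}+O(\mathrm{poly}\cdot\vartheta^6).
$$

For distinct values of $\omega\le m/2$, the main terms differ by at least $\vartheta^5/\mathrm{poly}$. This dominates the error when $C$ is large.

By stability, the separation persists after rounding the Gram entries to sufficiently close rationals, keeping the diagonal of $G$ equal to one. Finally, a rational positive definite matrix can be realized in polynomial time as the Gram matrix of rational vectors. To do so, compute its $LDL^\top$ factorization and write each pivot $i/j=ij/j^2$ as a sum of rational squares using the binary expansion of $ij$. ∎

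In the two constructions below, $e_*,e_0,e_1,\dots,e_m,e'_1,\dots,e'_N$ are orthonormal vectors, and $S=\sum_{j\in I}\beta_j$.

**Lemma B.2.** *Fix $\mu>0$. For all large $m$ and all even $q\ge4$, there is an explicit flat instance with $|I|=m$, coherence at most $\mu$, and at most $(Cq^2\sqrt m)^q$ columns. The constant $C$ depends only on $\phi$ and $\mu$.*

*Proof.* Put

$$
\rho=m^{-1/2},\qquad\lambda=1-\rho,\qquad L=C_1q,\qquad a=\frac\phi L,\qquad\sigma^2=\frac{2\lambda}{a(q-1)} .
$$

Choose the constant $C_1$ so that $\sigma\ge2$ and $L\ge32/\phi$. Note that $\sigma=O(1)$.

One can efficiently construct a list of at most $2(2m)^{q/2}$ vectors in $\{\pm1\}^m$ such that a uniformly chosen entry has unbiased, $q$-wise independent coordinates (Alon, Babai and Itai, 1986). Repeat this list until its length $N$ first reaches $(C_2q^2\sqrt m)^q$, where $C_2$ is a large constant. Call the entries $\xi(1),\dots,\xi(N)$, and let $\eta=N^{-1/q}$.

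The response is $Y=\sqrt a\,e_*$. The columns are

$$
x_j=\sqrt\rho\,e_0+\sqrt\lambda\,e_j\qquad(j\in I=\{1,\dots,m\})
$$

and

$$
z_i=\eta\Big(\frac{e_*}{\sqrt a}-\frac{Le_0}{\sqrt\rho}-\frac\sigma{\sqrt\lambda}\sum_j\xi_j(i)e_j\Big)+\nu e_i'\qquad(i\le N).
$$

The first summand of $z_i$ has squared norm $O(C_2^{-2})$. We can therefore choose $\nu\in[1/2,1]$ to make $z_i$ a unit vector, and the coherence is at most $\mu$. The components of a linear combination of these vectors along $e_i'$, $e_j$ and $e_*$ successively bound its coefficients. This gives the eigenvalue condition.

We have $x_j^\top z_i=-\eta(L+\sigma\xi_j(i))$. By $q$-wise independence and Khintchine's inequality, the average of $(\xi(i)^\top\xi(i'))^q$ over $i'$ is at most $(qm)^{q/2}$. Hence, for large $C_2$,

$$
\|X^\top z_i\|_q\le1+\eta\Big(\frac1a+L^2\sqrt m+\frac{\sigma^2\sqrt{qm}}\lambda\Big)+m^{1/q}\eta(L+\sigma)\le2. \tag{8}
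$$

The vector $c$ equals $0$ on $I$ and $\eta$ off $I$, so $\|c\|_q=1$. On $I$, we find $b_j=-L$ and $\gamma_j=aL=\phi$. Off $I$, inequality (8) gives $|\gamma_j|\le2\eta+2a\le\phi/2$. This is (F1).

For $\beta$ supported on $I$, the braces in (7) equal $\sigma^2\|\beta\|_2^2$. Therefore

$$
Q(\beta)=\lambda\|\beta\|_2^2+(\rho+aL^2)S^2-\lambda\|\beta\|_2^2 .
$$

Since $c_I=0$, this gives (F2).

For (F3), let $\beta^I$ be the part of $\beta$ supported on $I$. Put $x=L\|\beta^I\|_1$ and $B=\|\beta-\beta^I\|_1$. We can write $c-G\beta^I=(1+LS)c+g$, where $w^\top g=0$ and

$$
\|g\|_q\le(\lambda+\rho m^{1/q}+\sigma)\|\beta^I\|_1\le2\sigma x/L .
$$

Uniform smoothness and the bound $4(q-1)\sigma^2\le8L/\phi\le L^2/4$ give

$$
h(\beta^I)\le H:=\sqrt{(1+x)^2+x^2/4}.
$$

By (8), $h(\beta)\le H+2B$. The component of $r$ along $e_*$ gives $\|r\|_2^2\ge a-2\eta B$. The loss is thus at least $a/H-(2a+2\eta)B$. Using $(1+y)^{-1/2}\ge1-y/2$, we conclude that

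$$
f_q(\beta)\ge a\Big(\frac1H+x\Big)+\frac{\phi B}2\ge a+\frac{7a}8\cdot\frac{x^2}{1+x}+\frac{\phi B}2 .
$$

This implies (F3). ∎

**Lemma B.3.** *Fix $\iota\in(0,1)$. For all large $m$ and all even $q\ge1+m/((1-\iota)\phi)$, there is an explicit instance with $m$ columns that is flat on all of them. For the smallest such $q$, its coherence tends to $(2-\phi)/(2+\phi-2\phi\iota)$ as $m\to\infty$.*

*Proof.* All asymptotic estimates are for $m\to\infty$ and are uniform in $q$. Put $\eta=m^{-1/q}=1-o(1)$. With $\rho=1-\lambda$ and $\bar\rho=\rho+\lambda/m$, define $\lambda\in(0,1)$ and $a$ by

$$
\frac\lambda{\bar\rho}=\frac{2m\eta}{(q-1)(2\eta-\phi)},\qquad a=\frac{\eta(2\eta-\phi)}{\bar\rho}. \tag{9}
$$

For large $m$, the first ratio is at most $2\phi/(2-\phi)$. Since $\lambda+\bar\rho\ge1$, it follows that $\bar\rho\ge\mu_*$. Moreover,

$$
a\lambda=\frac{2m\eta^2}{q-1}\le2\phi(1-\iota),\qquad \zeta^2:=a-\frac{\eta^2}\rho=\frac{1-\phi}\rho+o(1). \tag{10}
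$$

Thus $a$, $\rho$ and $\zeta$ are bounded above and below by positive constants. Take

$$
x_j=\sqrt\rho\,e_0+\sqrt\lambda\,e_j,\qquad Y=\frac\eta{\sqrt\rho}\,e_0+\zeta e_* .
$$

The coherence is $\rho$, and its limit follows from (9). The eigenvalue condition holds because $1/\lambda=O(q)$.

We have $c=\eta\mathbf 1$, $b_I=\bar\rho/\eta$ and $\gamma=\phi\mathbf 1$, which gives (F1). By (10), $a(q-1)\eta^{q-2}\lambda=2$. The form $Q$ is a combination of $S^2$ and $\|\beta\|_2^2$, and the coefficient of the latter is $\lambda-a(q-1)\eta^{q-2}\lambda^2/2=0$. This gives (F2).

For (F3), it suffices to consider $\beta$ with $f_q(\beta)\le a+1/m$. Let $\beta^+$ and $\beta^-$ be its positive and negative parts. Put $B=\|\beta\|_1$, $B^-=\|\beta^-\|_1$ and $y=\eta-\rho S$, so that $x_j^\top r=y-\lambda\beta_j$. Then

$$
B=O(1),\qquad \frac{\zeta^2}{a+1}\le h=O(1),\qquad h=\|X^\top r\|_\infty+o(1).
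$$

Identity (6) gives

$$
f_q(\beta)-a\ge2\phi B^--a\Psi+\frac{\lambda\|\beta\|_2^2+\zeta^2(h-1)^2}h. \tag{11}
$$

*Step 1: the entries of $X^\top r$ that are largest in absolute value are positive.* Suppose instead that $u:=\|X^\top r\|_\infty=-x_l^\top r$. The vector $\theta=2Y-aXw$ satisfies

$$
X^\top\theta=\phi\mathbf 1,\qquad\theta^\top Y=a,\qquad\|\theta\|_2^2=(2\eta-\phi)^2/\bar\rho\le4 .
$$

Write $r=-ux_l+r_\perp$ with $r_\perp\perp x_l$. Then

$$
\theta^\top r\le-\phi u+2\|r_\perp\|_2\le-\phi u+\|r\|_2^2/u .
$$

Since $\phi B\ge\theta^\top X\beta=a-\theta^\top r$, we obtain $f_q(\beta)\ge a+\phi u-o(1)$. This is a contradiction, because $u$ is bounded away from zero.

*Step 2: $B=o(1)$.* By Step 1, $h\le y+\lambda B^-+o(1)$. Also $1-b^\top\beta=y+o(1)$, so $\Psi\le\lambda B^-+o(1)$. Now (10) and (11) give

$$
2\phi\iota B^-+\zeta^2(h-1)^2/h=o(1).
$$

Hence $B^-$, $\Psi$ and $h-1$ are all $o(1)$. So are $S=(\Psi+1-h)/b_I$ and $B=S+2B^-$.

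*Step 3: quadratic growth.* We now have $t_j=\lambda\beta_j^+/y\in[0,1]$. The inequalities $(1-t)^q\le1-qt+\binom q2t^2$ and $(1+s)^{1/q}\le1+s/q$ give

$$
h\le\|y\mathbf 1-\lambda\beta^+\|_q+\lambda B^-\le\frac y\eta-\frac{\lambda\|\beta^+\|_1}{m\eta}+\frac{(q-1)\lambda^2}{2m\eta y}\|\beta\|_2^2+\lambda B^- .
$$

Since $1-b^\top\beta=y/\eta-\lambda S/(m\eta)$ and $S\le\|\beta^+\|_1$, it follows from (10) that

$$
a\Psi\le2\phi(1-\iota)B^-+\frac\eta y\,\lambda\|\beta\|_2^2 .
$$

In particular, $h-1=\Psi-b_IS=-b_IB+O(B^-+B^2)$. Both $\eta/y$ and $1/h$ are $1+O(B)$. Substituting in (11) gives

$$
f_q(\beta)-a\ge2\phi\iota B^-+\zeta^2b_I^2B^2-O(BB^-+B^3)\ge\tfrac12\zeta^2b_I^2B^2 ,
$$

which proves (F3). ∎

## C Proof of Theorem 3.1

For fixed $q$, the instances of Lemma B.2 have size polynomial in $m$. Part (a) follows by applying Lemma B.1 to these instances, constructed with $\mu/2$ in place of $\mu$.

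For part (b), we first show that for every large $p$ there is a flat instance with exponent $q(p)$, at most $p$ columns, and

$$
|I|=m\ge\alpha_1d/\log^5p,
$$

where $m$ is even and $\alpha_1>0$ is a constant.

- If $q\le\log p$, Lemma B.2 allows $m$ of order $p^{2/q}/q^4=D/q^5$.
- If $q>\log p$, then $D\le e^2q$, and Lemma B.3 with $\iota=1/2$ allows $m$ of order $\min\{p,q\}$.

In both cases $m\to\infty$, because $d\ge\log^7p$.

Given a graph on $M$ vertices, let $p$ be the least integer above a fixed large constant with $\alpha_1d/\log^5p\ge2M$. Regularity gives $d(p+1)\le4d(p)$, so $d/\log^5p=O(M)$. The assumption $d\ge\log^7p$ then gives $\log p=O(\sqrt M)$.

Add isolated vertices until the graph has $m/2$ vertices, and apply Lemma B.1. Append zero columns until there are exactly $p$ columns, which does not change the optimal value. The construction takes time $e^{O(\sqrt M)}$. Since $q$ is polynomially bounded, a $p^{-C}$-solution determines the clique number when $C$ is large enough.

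An algorithm with the stated running time would therefore compute the clique number in time $\exp(O(\alpha M)+O(\sqrt M))$. For small $\alpha$, this contradicts ETH. ∎

## D Proof of Theorem 4.1

Under the assumptions of part (a), we have $0<\Delta<1$ and $1-\Delta=(1+\phi/2)\mu+\phi/2$.

**Lemma D.1.** *Under the assumptions of part (a), every global minimizer lies in some $\mathcal C_{j,s}$.*

*Proof.* Let $\beta$ be a global minimizer. If $r=0$, it lies in all the sets. Otherwise, choose $v=sx_j$ with $u:=v^\top r=\|X^\top r\|_\infty>0$.

The loss in (2), as a function of the residual, is the support function of the paraboloid

$$
\Theta=\{tv+\theta_\perp:\ \theta_\perp\perp v,\ \ t\le1-\|\theta_\perp\|_2^2/4\},
$$

as one checks by maximizing over $t$ and then $\theta_\perp$ (see also Combettes and Müller, 2018, Lemma 2.3). It is finite and continuous at the residual $Y+Tv$ for large $T$. Fenchel duality therefore gives $\theta=tv+\theta_\perp\in\Theta$ with $\|X^\top\theta\|_\infty\le\phi$ and $\theta^\top Y=P(v)$. In particular, $|t|\le\phi$.

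Put $z_0=v+\theta_\perp/2=(1-t/2)v+\theta/2$. Then

$$
\|z_0\|_2^2\le2-t\le4,\qquad|x_l^\top z_0|\le1-\Delta\quad(l\ne j).
$$

With $z=r/u$, expanding the square gives

$$
\frac{\|r\|_2^2}u=u\|z-z_0\|_2^2+\theta^\top r+u\,(2-t-\|z_0\|_2^2)\ge u\|z-z_0\|_2^2+\theta^\top r .
$$

Add the inequality $\phi\|\beta\|_1\ge\theta^\top X\beta$, and use $\theta^\top Y=P(v)\ge f_q(\beta)$. This yields

$$
\|z-z_0\|_2^2\le\Big(1-\frac u{\|X^\top r\|_q}\Big)\|z\|_2^2\le\frac{\log p}q\|z\|_2^2\le\frac{\Delta^2}{36}\|z\|_2^2 .
$$

Hence $\|z\|_2\le3$ and $\|z-z_0\|_2\le\Delta/2$, so $\beta\in\mathcal C_{j,s}$. ∎

**Lemma D.2.** *Under the assumptions of part (a), $f_q$ is convex on each $\mathcal C_{j,s}$.*

*Proof.* Put $\tau=1-\Delta/2$ and $u=sx_j^\top r$. On $\mathcal C_{j,s}$, the loss is the perspective $u\,\psi(r/u)$, extended continuously to $r=0$, of the function

$$
\psi(z)=\|z\|_2^2\,W(z),\qquad W(z)=\Big(1+\sum_{l\ne j}|x_l^\top z|^q\Big)^{-1/q}.
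$$

It suffices to show that $\psi$ is convex on the set where $\|z\|_2\le3$ and $|x_l^\top z|\le\tau$ for $l\ne j$. On this set, the derivatives in any unit direction satisfy

$$
|W'|\le p\tau^{q-1}W,\qquad W''\ge-(q-1)p\tau^{q-2}W .
$$

Therefore

$$
\psi''\ge W\big(2-12p\tau^{q-1}-9(q-1)p\tau^{q-2}\big)\ge W\big(2-12pq\tau^{q-2}\big).
$$

Let $x=q\Delta/2\ge18\Delta^{-1}\log p>12$. Then $p\le e^{x/18}$, $q\le x^2/6$ and $\tau^{q-2}\le4e^{-x}$. Hence $12pq\tau^{q-2}\le8x^2e^{-17x/18}<1$, and $\psi''>0$. ∎

*Proof of Theorem 4.1.* The two lemmas give the structural claims of part (a). Each $\mathcal C_{j,s}$ is described by linear and second-order cone constraints. It contains the Euclidean ball of radius $\|Y\|_2/\sqrt p$ centered at $-8s\Delta^{-1}\|Y\|_2e_j$, and on it $0\le f_q\le3\|r\|_2+\phi\|\beta\|_1$. By Lemma A.1, all global minimizers satisfy $\|\beta\|_1\le\kappa\|Y\|_2/\phi$. Moreover, $f_q^*\ge\min\{1/R,\phi\}\|Y\|_2$, so additive accuracy converts to relative accuracy. The ellipsoid method, applied to each of the $2p$ sets intersected with a sufficiently large ball, therefore finds an $\epsilon$-solution in the stated time.

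For part (b), choose a rational $\iota\in(0,1)$ with $(2-\phi)/(2+\phi-2\phi\iota)<\mu$. Take the instances of Lemma B.3 with the smallest admissible $q$, so that $p=m\le q=O(p)$. Applying Lemma B.1 changes the coherence by $o(1)$. This gives a polynomial-time reduction from the clique problem to instances with coherence at most $\mu$. ∎
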